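# A Second-Moment Proof of the End-to-End Guarantee for Adv-SSL

Claude

*Autonomous unpublished manuscript*

**Abstract.** An end-to-end guarantee for self-supervised learning bounds the downstream error in terms of the unlabeled and labeled sample sizes. Duan, Jiao, Lin, Ma and Yang give such a guarantee for Adv-SSL, with a proof that runs through twelve lemmas. We give a proof in three short lemmas. It improves the exponent of the unlabeled sample size by a factor of at least 16 and removes the labeled-sample term. The printed theorem also needs a correction. Its proof relies on the claim that the optimal population risk is zero, which does not follow from its assumptions, and we give counterexamples to the statement itself. Our bound therefore carries one explicit residual. The residual vanishes under the conditions that the original proof uses, and also in a regime that the original proof cannot reach.

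## 1 Introduction

An encoder trained on unlabeled images is useful if a few labels suffice to build an accurate classifier on top of it. A common objective asks that two augmented views of an image receive similar features, and that the cross-moment matrix of the features be near the identity.

Three lines of theory bear on such objectives. The first treats augmentations as a graph and assumes that each cluster is well connected [3, 4, 5]. The second measures augmentations by a pair $(\sigma,\delta)$ and finds a set of images that are all classified correctly [2]. The third bounds few-shot error by the variance of the features within each class [6, 7].

Duan et al. [1] carry the second line to finite samples. Their Theorem 1 asserts, in the notation recalled below, that

$$
\mathbb E\,\mathrm{Err}(Q_{\hat f})\lesssim(1-\sigma_s)+n_s^{-\frac{\min\{\alpha,\epsilon_{\mathcal A},\epsilon_{\rm ds}\}}{32(\alpha+d+1)}}+\frac1{\min_k\sqrt{n_t(k)}}.\tag{1}
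$$

Most of their proof serves two purposes. It certifies every image in a well-aligned set, which requires a threshold, a margin condition and concentration of the class templates. It also controls an adversarial matrix alongside the encoder. This raises a question: *is either task needed to bound an average error?*

We show that neither is. The error is at most a constant times two second moments, plus a domain-shift term. The population risk controls both moments linearly. The adversary can be eliminated exactly, leaving a polynomial in finitely many sample means.

### 1.1 Contributions

- We give a short proof of (1), with a faster rate and no labeled-sample term, under weaker conditions than the original proof uses (Theorem 1). No lemma proved in [1] is used. The outside inputs are symmetrization, contraction, and two general bounds for ReLU networks that [1] also imports.
- We show that (1) is false under its printed assumptions alone (Examples 1 and 2), so some correction is unavoidable. Theorem 1 makes the missing term explicit.

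### 1.2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. The Wasserstein distance $\mathcal W(\mu,\nu)$ is the supremum of $\int h\,d\mu-\int h\,d\nu$ over $1$-Lipschitz $h$.

Fix $0<B_1<B_2$. An *encoder* is a measurable map $f:[0,1]^d\to\mathbb R^{d^*}$ with $B_1\le\|f(x)\|\le B_2$ for all $x$.

**Definition 1 (ReLU networks).** The class $\mathcal{NN}_j(W,L,\mathcal K)$ consists of the ReLU networks $\mathbb R^d\to\mathbb R^j$ with $L$ hidden layers of width at most $W$ such that

$$\|T_L\|_\infty\prod_{l=0}^{L-1}\max\{\|(T_l,t_l)\|_\infty,1\}\le\mathcal K.$$

Here $T_l,t_l$ are the hidden weights and biases, and $T_L$ is the linear output layer. The hypothesis class $\mathcal F$ is the set of encoders in $\mathcal{NN}_{d^*}(W,L,\mathcal K)$.

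Multiplying the layer norms shows that each $f\in\mathcal F$ is $\mathcal K$-Lipschitz for the maximum norm. It is therefore $\sqrt{d^*}\mathcal K$-Lipschitz for the Euclidean norm.

### 1.3 Organization

Section 2 recalls the estimator and Section 3 states the guarantee. Section 4 compares the two proofs, and Section 5 concludes. Appendix A credits earlier work and Appendix B contains the examples. The whole proof is in Appendix C, which does not depend on the examples.

## 2 The Adv-SSL Estimator

### 2.1 Notations

The source law $\mathbb P_s$ lives on $\mathcal X_s\subseteq[0,1]^d$. This set is covered by $K$ latent classes $C_s(k)$, which may overlap. They have probabilities $p_k>0$ and conditional laws $\mathbb P_s(k)$.

The target law $\mathbb P_t$ is the law of a pair $(x,y)\in[0,1]^d\times[K]$. Its classes $C_t(k)=\{y=k\}$ have probabilities $p_t(k)$ and conditional image laws $\mathbb P_t(k)$.

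The family $\mathcal A=\{A_1,\dots,A_m\}$ consists of maps of the cube into itself, and the points $A_ax$ are the *views* of $x$. The identity belongs to $\mathcal A$, as is assumed in [2] and used in the proof of [1, Lemma 1].

We observe independent samples of $n_s$ source images and $n_t$ labeled target images. Each image comes with two views, drawn independently and uniformly.

### 2.2 The objective

For two random views $u_1,u_2$ of $x\sim\mathbb P_s$ and a fixed $\lambda>0$, put

$$
\mathcal L_{\rm align}(f)=\mathbb E\|f(u_1)-f(u_2)\|^2,\qquad
\mathcal R(f)=\|\mathbb E f(u_1)f(u_2)^\top-I\|_F^2,\qquad
\mathcal L=\mathcal L_{\rm align}+\lambda\mathcal R.
$$

Let $f^*$ minimize $\mathcal L$ over all encoders. Let $\widehat{\mathcal L}_{\rm align}(f)$ and $\widehat\Sigma_f$ be the source sample means of $\|f(u_1)-f(u_2)\|^2$ and $f(u_1)f(u_2)^\top$. The Adv-SSL estimator $\hat f$ is any measurable minimizer over $\mathcal F$ of

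$$
\widehat{\mathcal L}(f)=\widehat{\mathcal L}_{\rm align}(f)+\lambda\max_{\|G\|_F\le\|\widehat\Sigma_f-I\|_F}\langle\widehat\Sigma_f-I,G\rangle_F
=\widehat{\mathcal L}_{\rm align}(f)+\lambda\|\widehat\Sigma_f-I\|_F^2.\tag{2}
$$

The second equality is Cauchy–Schwarz, as noted in [1]. We use only the last form.

## 3 End-to-End Theoretical Guarantee

### 3.1 Problem formulation

Let $n_t(k)\ge1$ be the number of labeled images in class $k$, and let the template $\hat\mu_k$ be the average of $f$ over their $2n_t(k)$ sampled views. The classifier and its error are

$$Q_f(x)=\arg\max_{k\in[K]}\langle f(x),\hat\mu_k\rangle,\qquad \mathrm{Err}(Q_f)=\mathbb P_t\{Q_f(x)\ne y\},$$

with any fixed rule for ties. Since the counts $n_t(k)$ appear in (1), all expectations are conditional on the observed labels.

### 3.2 The floor of the population risk

When $d^*\ge K$, an ideal encoder sends the $K$ classes to orthogonal vectors. With the best admissible lengths, its regularizer equals

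$$\mathcal R_0=d^*-K+\sum_{k=1}^K\ \min_{B_1^2\le b\le B_2^2}(p_kb-1)^2.$$

We compare the optimal risk with this floor. For any $d^*$, set

$$\lambda_0=\min\Big\{\lambda,\frac1{8mB_2^2}\Big\},\qquad \Delta=\max\{\mathcal L(f^*)-\lambda_0\mathcal R_0,\ 0\}.$$

If $d^*\ge K$, then $\mathcal R_0\ge0$ and so $\Delta\le\mathcal L(f^*)$.

### 3.3 Assumptions

These are the five assumptions of [1], with the same numbers. The augmentations, the target law and $f^*$ may vary with $n_s$.

**Definition 2 (Hölder class).** Let $\alpha=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$. Consider the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $\beta$-Hölder with constant $1$ for the maximum norm. Their restrictions to the cube form $\mathcal H^\alpha$.

**Assumption 1.** Every coordinate of $f^*$ lies in $\mathcal H^\alpha$.

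**Assumption 2.** The set $\mathcal X_s$ has a measurable partition $\mathcal P_1,\dots,\mathcal P_{d^*}$ with $B_2^{-2}\le\mathbb P_s(\mathcal P_j)\le B_1^{-2}$ for all $j$.

The only role of Assumption 2 in [1] is to give $\mathcal L(f^*)=0$. The construction in [1, Lemma 10] assigns one vector to all views of each cell, so it is not well defined when two cells share a view. We say that $\mathcal A$ *separates* a family of sets if their views lie in pairwise disjoint Borel sets.

**Assumption 3.** Every augmentation is $M$-Lipschitz.

**Definition 3.** The family $\mathcal A$ is a $(\sigma_s,\sigma_t,\delta_s,\delta_t)$-augmentation if the following conditions hold.

- Each $C_s(k)$ contains a *core* of $\mathbb P_s(k)$-measure at least $\sigma_s$, any two points of which have views within distance $\delta_s$.
- The same holds for the target classes with $(\sigma_t,\delta_t)$, and the union of the target cores has probability at least $\sigma_t$.

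**Assumption 4.** The family $\mathcal A=\mathcal A_{n_s}$ is such an augmentation, of fixed size $m$. Moreover $\min\{\sigma_s,\sigma_t\}\to1$, and for some $\epsilon_{\mathcal A}>0$,

$$\max\{\delta_s,\delta_t\}\lesssim n_s^{-\frac{\epsilon_{\mathcal A}+d+1}{2(\alpha+d+1)}}.$$

**Assumption 5.** For some $\epsilon_{\rm ds}>0$,

$$
\epsilon_1:=\max_k\mathcal W(\mathbb P_s(k),\mathbb P_t(k))\lesssim n_s^{-\frac{\epsilon_{\rm ds}+d+1}{2(\alpha+d+1)}},\qquad
\epsilon_2:=\max_k|p_k-p_t(k)|\lesssim n_s^{-\frac{\epsilon_{\rm ds}}{2(\alpha+d+1)}}.
$$

Constants, written $C$ or hidden in $\lesssim$ and $\asymp$, may depend on $d,d^*,K,m,M,\alpha,\lambda,B_1,B_2,\min_kp_k$ and on the constants in the hypotheses. They do not depend on $n_s$, $n_t$, $W$ or $L$.

### 3.4 The guarantee

**Theorem 1.** *Let Assumptions 1, 3, 4 and 5 hold, and take*

$$
W\gtrsim n_s^{\frac{2d+\alpha}{4(\alpha+d+1)}},\qquad L\ge2\lceil\log_2(d+r)\rceil+2,\qquad \mathcal K\asymp n_s^{\frac{d+1}{2(\alpha+d+1)}}.\tag{3}
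$$

*For all sufficiently large $n_s$ and all counts $n_t(k)\ge1$,*

$$
\mathbb E\,\mathrm{Err}(Q_{\hat f})\lesssim\Delta+(1-\sigma_s)+\sqrt L\;n_s^{-\frac{\min\{\alpha,\,2\epsilon_{\mathcal A},\,\epsilon_{\rm ds}\}}{2(\alpha+d+1)}}.\tag{4}
$$

*If $d^*\ge K$, then $\Delta=0$ in each of the following cases:*

- *(a) $\mathcal L(f^*)=0$, which holds in particular if Assumption 2 is satisfied by cells that $\mathcal A$ separates;*
- *(b) $\mathcal A$ separates the source classes and $\lambda\le1/(8mB_2^2)$.*

*In either case (1) follows, with $\sqrt L$ absorbed into the constant as in [1].*

**Relation to the printed theorem.** The proof in [1] uses $\mathcal L(f^*)=0$, the inequality $d^*>K$ (its Lemma 4), and closeness of $B_1$ to $B_2$ (its last step). Case (a) asks for less and allows every $\lambda$. The threshold $\varepsilon_{n_s}$ in the printed statement enters neither the estimator nor the bound, so we omit it.

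**Representation dimension.** Lemma 2 below, applied to $f^*$, gives $\mathcal L(f^*)\ge\lambda_0(d^*-K)-o(1)$. So when $d^*>K$ the optimal risk is eventually positive, and an argument that needs it to vanish does not apply. Case (b) covers these dimensions. Examples 1 and 2 show that neither of its two conditions can be deleted. We do not claim that the threshold on $\lambda$ is sharp.

**Few-shot learning.** The bound (4) does not involve $n_t$. One labeled image per class already attains it.

## 4 Comparison with the Existing Proof

| Task | Proof in [1] | Proof here |
|---|---|---|
| Classification | Well-aligned set, margin condition, concentration of templates | One identity and Jensen's inequality (Lemma 1) |
| Domain shift | Centers and alignment transferred separately | One Lipschitz function per class (Lemma 1) |
| Geometry of the features | Tail probabilities at a tuned threshold | Two linear inequalities (Lemma 2) |
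| Estimation | Six-term decomposition, covering of the adversary, vector contraction | Scalar contraction for one moment matrix (Lemma 3) |

The better exponent comes from the same simplification. No step here passes through a tail probability or takes a square root of the risk.

## 5 Conclusion

The Adv-SSL guarantee follows from tracking the within-class variance and the squared inner products of the class centers. This shortens the proof, improves the rate, and exposes a term missing from the printed statement. As in [1], the result concerns an exact empirical minimizer and not the training algorithm.

## Appendix A. Related Works

**Guarantees based on augmentation quality.** The estimator, the assumptions, the choice (3) and the use of Wasserstein duality come from [1]. Huang et al. [2] introduced $(\sigma,\delta)$-augmentations and the comparison of two images through their closest views. They also related the regularizer to inner products of centers, keeping the term $d^*-K$, and assumed that different classes share no view.

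Later work treats other objectives [12, 13], and [13] still argues through a well-aligned set. Adv-SSL is also discussed in [14, Section 6.4.3], which we have seen only in part. We know of no earlier simplification or correction of the theorem in [1].

**Second-moment arguments.** Lemma 1 adapts the variance bound for nearest-mean classifiers in [6, Proposition 5] to an inner-product rule under domain shift. Inequality (5) is an approximate Poincaré inequality, of the kind assumed as within-cluster expansion in [3, 5]. The expansion of $\mathcal R$ in Lemma 2 is the Gram–covariance identity studied in [11]. Scaled cluster indicators serve as comparison encoders in [5]. What we add is the combination of these ideas, the floor $\mathcal R_0$ with the resulting case (b), and the counterexamples.

## Appendix B. Additional Discussions on Assumptions

In each example the source and target coincide, $\mathcal A$ is a fixed Lipschitz family containing the identity, and any two images of a class share a view. Assumptions 3–5 therefore hold, with $\sigma_s=\sigma_t=1$ and $\delta_s=\delta_t=0$. The depth $L$ is fixed. The bound (1) would then force the error to zero as $n_s$ and all $n_t(k)$ grow.

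Write $\bar x$ for the mean of the coordinates of $x$. If $\Phi:\mathbb R\to[-1,1]$ is smooth and $|\Phi'|,|\Phi''|\le d$, then $x\mapsto\Phi(\bar x)$ lies in $\mathcal H^2$. Examples 2 and 3 use this with $d$ large.

### B.1 Augmentations that mix the classes

**Example 1.** *Let $K\ge2$, $B_1^2\le d^*\le B_2^2$ and $\lambda(B_1^2-1)\le1$. Then Assumptions 1–5 do not imply (1).*

*Proof.* Take $d=1$ and the uniform law on $N=Kd^*$ points $0=z_0<\dots<z_{N-1}=1$. Let $\mathcal A$ consist of the $N$ cyclic shifts of these points, extended by linear interpolation. Cells of $K$ points verify Assumption 2.

The two views are independent and uniform, whatever the image. With $b=\mathbb E\|f(u_1)\|^2$ and $t=\|\mathbb Ef(u_1)\|^2$, this gives

$$\mathcal L(f)=2(b-t)+\lambda\{(t-1)^2+d^*-1\},\qquad b\ge\max\{t,B_1^2\}.$$

By the condition on $\lambda$, the minimum occurs at $b=t=t_0:=\max\{1,B_1^2\}$. The constant encoder with all coordinates equal to $\sqrt{t_0/d^*}\le1$ attains it, so Assumption 1 holds.

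For $c\in[K]$, give $z_i$ the label $i+c$ modulo $K$. The law of the source data and the target views does not depend on $c$, so neither does the law of $Q_{\hat f}$. Each prediction is correct for exactly one $c$. Hence the $K$ expected errors average to $1-1/K$ at all sample sizes, and they cannot all tend to zero. ∎

This example allows $d^*>K$, arbitrarily small $\lambda$, and $B_1$ arbitrarily close to $B_2$.

### B.2 Separated classes with a large regularization parameter

**Example 2.** *Assumptions 1–5 do not imply (1) even if $\mathcal A$ separates the classes and $d^*>K$.*

*Proof.* Take $K=2$, $d^*=4$, $B_1=1/2$, $B_2=2$ and $\lambda=5/4$. The classes have masses $q=0.999$ and $p=0.001$, and each consists of four equally likely points. Let $\mathcal A=\{\mathrm{id},A\}$, where $A$ sends class $k$ to a further point $h_k$. Place these ten points on the diagonal of the cube, and extend $A$ piecewise linearly in $\bar x$. Cells containing one point from each class verify Assumption 2.

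*A lower bound on the risk.* Put $g(x)=\{f(x)+f(Ax)\}/2$, with class means $\mu_k$. Let $s_1\ge\dots\ge s_4$ be the eigenvalues of $\Sigma=\mathbb Egg^\top$. Then

$$\mathcal L_{\rm align}(f)=2\,\mathbb E\|g(x)-f(Ax)\|^2\ge2\operatorname{tr}\Sigma-2q\|\mu_1\|^2-2p\|\mu_2\|^2.$$

Since $q\|\mu_1\|^2\le s_1$ and $\|\mu_2\|\le2$,

$$\mathcal L(f)\ge\lambda(s_1-1)^2+\sum_{i=2}^4\{2s_i+\lambda(s_i-1)^2\}-8p\ \ge\ \tfrac{18}5-8p.$$

Equality holds exactly when

$$f(h_k)=\mu_k,\qquad\|\mu_2\|=2,\qquad q\|\mu_1\|^2=s_1=1,\qquad s_2=s_3=s_4=\tfrac15.$$

*A smooth minimizer.* Let $w_0,\dots,w_3$ be the rows of a $4\times4$ Hadamard matrix divided by $2$, with $w_0=\frac12(1,1,1,1)$. Put $c_1=\frac15-4p$ and $c_2=c_3=\frac15$. Set $f=2w_1$ on the views of class 2 and $f(h_1)=w_0/\sqrt q$. On the points $x_1,\dots,x_4$ of class 1, set

$$f(x_j)=q^{-1/2}\Big(w_0-4\sum_{i=1}^3\sqrt{c_i}\,w_{ij}\,w_i\Big).$$

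Then $\Sigma=w_0w_0^\top+\frac15\sum_{i=1}^3w_iw_i^\top$, and equality holds. All ten values lie in $\{z\in[-1,1]^4:\|z\|\ge1/2\}$. Join them by a smooth curve in this set and compose with $\bar x$. For large $d$ this verifies Assumption 1.

*Every minimizer makes an error.* In the equality case $g=\mu_2$ on class 2, so

$$\Sigma=q\mu_1\mu_1^\top+q\operatorname{Cov}(g\mid\text{class }1)+p\mu_2\mu_2^\top.$$

The first summand already has eigenvalue $s_1$, so the other two annihilate $\mu_1$. Thus $\mu_1\perp\mu_2$, and $f(x_j)=2g(x_j)-\mu_1$ has score $\langle f(x_j),\mu_1\rangle=1/q$.

The four competing scores $t_j=\langle f(x_j),\mu_2\rangle$ have mean zero. Since $\mu_2^\top\Sigma\mu_2=4/5$, their mean square is $(16/5-64p)/q=3.136/q$. If $a$ is their maximum, they lie in $[-3a,a]$. Averaging $(a-t_j)(t_j+3a)\ge0$ gives $3a^2\ge3.136/q$, so $a>1/q$.

By compactness of the set of values on the ten points, $\max_j\langle f(x_j),\mu_2-\mu_1\rangle$ exceeds a positive constant whenever $\mathcal L(f)$ is close enough to its minimum. By Lemma 3 this holds for $\hat f$ with probability tending to one. Also $\mathbb E\|\hat\mu_k-\mu_k\|^2\le4/n_t(k)$. Therefore $\liminf\mathbb E\,\mathrm{Err}(Q_{\hat f})\ge q/4$. ∎

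### B.3 The corrected hypotheses can be met

**Example 3.** Take two equally likely classes, uniform on $[0,\frac13]^d$ and $[\frac23,1]^d$, with $d$ large. Let $d^*\ge2$, $B_1=1$ and $B_2=\sqrt{d^*}$. Choose a smooth $\Phi:\mathbb R\to[-1,1]$ equal to $-1$ up to $\frac13$ and to $1$ from $\frac23$ on. Let $\mathcal A=\{\mathrm{id},A\}$ with $Ax=\frac{1+\Phi(\bar x)}2(1,\dots,1)$.

The encoder $(1,\Phi(\bar x),0,\dots,0)$ has risk $\lambda(d^*-2)=\lambda\mathcal R_0$. It is a minimizer if $d^*=2$, and by Lemma 2 also if $\lambda=\lambda_0$. All five assumptions then hold, and these choices realize cases (a) and (b) respectively.

## Appendix C. Proof of Theorem 1

### C.1 Proof sketch

Write $\mathbb E_k$ for expectation over $x\sim\mathbb P_s(k)$, and $\mathbb E_A$ for the average over $\mathcal A$. For an encoder $f$, define

$$\mu_k=\mathbb E_k\mathbb E_Af(Ax),\qquad V_k=\mathbb E_k\mathbb E_A\|f(Ax)-\mu_k\|^2,$$

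$$V=\sum_kp_kV_k,\qquad\Gamma=\sum_{k\ne l}p_kp_l\langle\mu_k,\mu_l\rangle^2.$$

Lemma 1 bounds the error by $V+\Gamma$. Lemma 2 bounds $V+\Gamma$ by the risk above its floor. Lemma 3 bounds the excess risk of $\hat f$.

### C.2 A bound on the misclassification rate

**Lemma 1.** *For every fixed $f\in\mathcal F$, the expectation over the target sample satisfies*

$$\mathbb E\,\mathrm{Err}(Q_f)\lesssim V+\Gamma+\mathcal K\epsilon_1.$$

*Proof.* The function $x\mapsto\mathbb E_A\|f(Ax)-\mu_k\|^2$ is $4B_2M\sqrt{d^*}\mathcal K$-Lipschitz. Its mean $V_k'$ under $\mathbb P_t(k)$ is therefore at most $V_k+C\mathcal K\epsilon_1$.

Let $z=f(x)$ for a test image $x\sim\mathbb P_t(k)$. Since $x$ is one of its own $m$ views, $\mathbb E\|z-\mu_k\|^2\le mV_k'$. Since $\hat\mu_k$ is an average over random views, Jensen's inequality gives $\mathbb E\|\hat\mu_k-\mu_k\|^2\le V_k'$.

If $Q_f(x)=l\ne k$, then $\langle z,\hat\mu_l-\hat\mu_k\rangle\ge0$, and so

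$$
B_1^2\le\langle z,z+\hat\mu_l-\hat\mu_k\rangle
=\langle z+\mu_l,z-\mu_k\rangle+\langle z,\mu_k-\hat\mu_k\rangle+\langle z,\hat\mu_l-\mu_l\rangle+\langle\mu_k,\mu_l\rangle.
$$

Square, use $\|z\|,\|\mu_l\|\le B_2$, and take expectations:

$$B_1^4\,\mathbb P\{Q_f(x)=l\mid y=k\}\le4B_2^2\{(4m+1)V_k'+V_l'\}+4\langle\mu_k,\mu_l\rangle^2.$$

Summing over $k\ne l$ proves the lemma, because $\min_kp_k$ is a positive constant. ∎

### C.3 The effect of minimizing the risk

**Lemma 2.** *For any encoder $f$, let $\omega=\sup_{\|u-u'\|\le\delta_s}\|f(u)-f(u')\|$ and $\rho=1-\sigma_s+\omega^2+\epsilon_2$. Then*

$$\frac V{4m}+\lambda_0\Gamma\le\mathcal L(f)-\lambda_0\mathcal R_0+C\rho.$$

*Proof.* The classes cover $\mathcal X_s$, so $\sum_kp_k\mathbb P_s(k)\ge\mathbb P_s$ as measures. The left side has mass at most $1+K\epsilon_2$, since $\sum_kp_t(k)=1$. Exchanging these two measures in the bounded integrals below therefore costs at most $C\epsilon_2$.

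Put $g(x)=\mathbb E_Af(Ax)$ and $v(x)=\mathbb E_A\|f(Ax)-g(x)\|^2$. The two views are independent given $x$, so

$$\mathcal L_{\rm align}(f)=2\,\mathbb Ev,\qquad\mathcal R(f)=\|\mathbb Egg^\top-I\|_F^2.$$

*The alignment term.* For independent $x,x'\sim\mathbb P_s(k)$, the law of total variance gives

$$V_k=\mathbb E_kv+\tfrac12\mathbb E\|g(x)-g(x')\|^2.$$

Every view $u$ of $x$ satisfies $\|f(u)-g(x)\|^2\le mv(x)$. If $x$ and $x'$ both lie in the core, passing through their closest views gives

$$\|g(x)-g(x')\|^2\le3\{mv(x)+\omega^2+mv(x')\}.$$

The remaining pairs have probability at most $2(1-\sigma_s)$, and for them the left side is at most $4B_2^2$. Hence

$$V_k\le(1+3m)\mathbb E_kv+\tfrac32\omega^2+4B_2^2(1-\sigma_s).$$

Sum with weights $p_k$ and use $1+3m\le4m$ to get

$$V\le2m\,\mathcal L_{\rm align}(f)+C\rho.\tag{5}$$

*The regularizer.* Let $b_k=\mathbb E_k\mathbb E_A\|f(Ax)\|^2\in[B_1^2,B_2^2]$. Expand the Frobenius norm using independent $x,x'\sim\mathbb P_s$, and apply Jensen's inequality within the classes:

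$$
\begin{aligned}
\mathcal R(f)&=\mathbb E\langle g(x),g(x')\rangle^2-2\,\mathbb E\|g\|^2+d^*\\
&\ge\sum_{k,l}p_kp_l\langle\mu_k,\mu_l\rangle^2-2\sum_kp_kb_k+d^*-C\epsilon_2.
\end{aligned}
$$

The terms with $k\ne l$ add up to $\Gamma$. For the others, $\|\mu_k\|^2=b_k-V_k$ and

$$p_k^2(b_k-V_k)^2-2p_kb_k\ge(p_kb_k-1)^2-1-2B_2^2p_kV_k.$$

Therefore

$$\mathcal R(f)\ge\mathcal R_0+\Gamma-2B_2^2V-C\epsilon_2.\tag{6}$$

Insert (5) and (6) into $\mathcal L\ge\mathcal L_{\rm align}+\lambda_0\mathcal R$. The coefficient of $V$ is $\frac1{2m}-2\lambda_0B_2^2\ge\frac1{4m}$, which proves the lemma. ∎

### C.4 The sample complexity of the excess risk

We use three published facts. For a class $\mathcal U$ of real functions, i.i.d. points $Z_i$ and independent random signs $\xi_i$, write

$$\mathfrak R_n(\mathcal U)=\mathbb E\sup_{h\in\mathcal U}\Big|\frac1n\sum_{i=1}^n\xi_ih(Z_i)\Big|.$$

- **(F1) Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. We have $\mathbb E\sup_{h\in\mathcal U}|\frac1n\sum_ih(Z_i)-\mathbb Eh|\le2\mathfrak R_n(\mathcal U)$. If $\phi$ is $\ell$-Lipschitz and $\phi(0)=0$, then $\mathfrak R_n(\phi\circ\mathcal U)\le2\ell\,\mathfrak R_n(\mathcal U)$.
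- **(F2) Complexity** ([8], in the form of [9, Proposition 2.1 and Lemma 2.3]). For points in the cube, $\mathfrak R_n(\mathcal{NN}_1(W,L,\mathcal K))\le\mathcal K\sqrt{2(L+2+\log(d+1))/n}$. The class is symmetric, so the absolute value costs nothing.
- **(F3) Approximation** [9, Theorem 3.2 and Proposition 2.5]. Let $\mathcal K\ge1$, $W\ge c_{d,\alpha}\mathcal K^{(2d+\alpha)/(2d+2)}$ and $L\ge2\lceil\log_2(d+r)\rceil+2$. Then each function in $\mathcal H^\alpha$ is uniformly within $C_{d,\alpha}\mathcal K^{-\alpha/(d+1)}$ of a member of $\mathcal{NN}_1(W,L,\mathcal K)$. Any $j$ members of this class stack to a member of $\mathcal{NN}_j(jW,L,\mathcal K)$.

**Lemma 3.** *Under Assumption 1 and (3), for all sufficiently large $n_s$,*

$$\mathbb E\,\mathcal L(\hat f)-\mathcal L(f^*)\lesssim\mathcal K\sqrt{L/n_s}+\mathcal K^{-\alpha/(d+1)}.$$

*Proof.* Let $S$ be the matrix with blocks $S_{ab}=\mathbb Ef(u_a)f(u_b)^\top$ for $a,b\in\{1,2\}$, and let $\widehat S$ be its sample version. By (2), $\mathcal L(f)=\Psi(S)$ and $\widehat{\mathcal L}(f)=\Psi(\widehat S)$ for the same polynomial

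$$\Psi(S)=\operatorname{tr}(S_{11}+S_{22}-2S_{12})+\lambda\|S_{12}-I\|_F^2.$$

All entries lie in $[-B_2^2,B_2^2]$, where $\Psi$ is Lipschitz.

*Statistical error.* Each entry of $\widehat S$ is a sample mean of

$$f_i(u_a)f_j(u_b)=\tfrac14\{f_i(u_a)+f_j(u_b)\}^2-\tfrac14\{f_i(u_a)-f_j(u_b)\}^2,$$

where $f_i,f_j\in\mathcal{NN}_1(W,L,\mathcal K)$. Apply (F1) to each square with $\phi(t)=\min\{t^2,4B_2^2\}$, and then (F2) to each summand. Adding over the $4(d^*)^2$ entries gives

$$\mathbb E\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal L(f)|\lesssim\mathcal K\sqrt{L/n_s}.\tag{7}$$

*Approximation error.* A network close to $f^*$ may violate the bounds $B_1,B_2$, so we first move $f^*$ away from them. Put $B=(B_1+B_2)/2$ and $w=(B_2-B_1)/2$. For $\tau\in[0,1]$, let

$$f_\tau=(1-\tau)f^*+\tau Bf^*/\|f^*\|.$$

At every point of the cube, $\|f_\tau-f^*\|\le\tau w$ and $B_1+\tau w\le\|f_\tau\|\le B_2-\tau w$.

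On $\{B_1\le\|z\|\le B_2\}$, the map $z\mapsto z/\|z\|$ agrees with a smooth compactly supported map. By the chain rule, the coordinates of $f_\tau/H$ lie in $\mathcal H^\alpha$ for a constant $H$ independent of $\tau$ and $n_s$.

Apply (F3) to these coordinates with width $\lfloor W/d^*\rfloor$ and norm bound $c\mathcal K$. By (3), the width condition holds for a small enough constant $c\le1/H$. Stack the networks and multiply the output by $H$. This gives $\bar f\in\mathcal{NN}_{d^*}(W,L,\mathcal K)$ with

$$\sup_x\|\bar f(x)-f_\tau(x)\|\le\eta:=C\mathcal K^{-\alpha/(d+1)},$$

where $C$ does not depend on $\tau$. Choose $\tau=\eta/w$, which is at most $1$ for large $n_s$. Then $\bar f\in\mathcal F$ and $\sup_x\|\bar f(x)-f^*(x)\|\le2\eta$. Since $\Psi$ is Lipschitz, $\mathcal L(\bar f)-\mathcal L(f^*)\lesssim\eta$.

Finally, $\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(\bar f)$ implies $\mathcal L(\hat f)\le\mathcal L(\bar f)+2\sup_{\mathcal F}|\widehat{\mathcal L}-\mathcal L|$. Take expectations and use (7). ∎

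### C.5 Proof of the main theorem

The target sample is independent of $\hat f$, and $\omega\le\sqrt{d^*}\mathcal K\delta_s$ for every $f\in\mathcal F$. Lemmas 1 and 2 therefore give

$$
\mathbb E\,\mathrm{Err}(Q_{\hat f})\lesssim\Delta+\{\mathbb E\,\mathcal L(\hat f)-\mathcal L(f^*)\}+(1-\sigma_s)+(\mathcal K\delta_s)^2+\mathcal K\epsilon_1+\epsilon_2.
$$

Put $N=n_s^{1/(2(\alpha+d+1))}$, so that $\mathcal K\asymp N^{d+1}$ and $\sqrt{n_s}=N^{\alpha+d+1}$. By Lemma 3, the term in braces is $\lesssim\sqrt L\,N^{-\alpha}$. Assumption 4 gives $(\mathcal K\delta_s)^2\lesssim N^{-2\epsilon_{\mathcal A}}$, and Assumption 5 gives $\mathcal K\epsilon_1+\epsilon_2\lesssim N^{-\epsilon_{\rm ds}}$. This proves (4).

It remains to check the two cases. Suppose that $\mathcal A$ separates sets $E_1,\dots,E_J$ covering $\mathcal X_s$, with $J\le d^*$, and let $b_j\in[B_1^2,B_2^2]$. Define $f=\sqrt{b_j}\,e_j$ on the Borel set containing the views of $E_j$, and $f=B_1e_1$ elsewhere, where $e_j$ is the $j$th standard basis vector. This encoder has zero alignment loss, so

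$$\mathcal L(f^*)\le\lambda\Big\{d^*-J+\sum_{j=1}^J\big(\mathbb P_s(E_j)b_j-1\big)^2\Big\}.$$

For separated cells as in Assumption 2, the choice $b_j=1/\mathbb P_s(\mathcal P_j)$ gives $\mathcal L(f^*)=0$. Since $\Delta\le\mathcal L(f^*)$ when $d^*\ge K$, case (a) follows. For separated classes, the best choice of the $b_j$ gives $\mathcal L(f^*)\le\lambda\mathcal R_0$. In case (b) we have $\lambda=\lambda_0$, so again $\Delta=0$. ∎
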